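# The Bandwidth of Optimal Transport: Sharp Thresholds and Optimal Filters for Spectral Sinkhorn Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral Sinkhorn algorithms apply their kernel through Laplace eigenfunctions of frequency at most $L$. They break down when the regularization $\varepsilon$ is small, and better filters have been proposed as a remedy. We determine what any filter can achieve. On a round sphere, uniform convergence to the squared Wasserstein distance requires $\varepsilon L\ge 4\log 2-o(1)$, and an explicit filter, both positive and positive definite, attains this bound. We also find the exact threshold for data that need transport only over distances up to $r$. On every closed Riemannian manifold this threshold is $\frac4\pi r\log\frac1r+O(r)$, whereas the truncated heat kernel on $\mathbb S^2$ needs order $\sqrt r$. Finally, no single positive band-limited kernel resolves all Wasserstein distances below $L^{-1/2}$. We construct a Sinkhorn divergence with several temperatures that resolves them down to $L^{-1}\log L$, using $O(\log L)$ heat convolutions per iteration.

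## 1 Introduction

**Spectral OT.** The Sinkhorn algorithm [7] reduces entropic optimal transport (OT) to repeated applications of a kernel. Solomon et al. [18] proposed using the heat kernel on manifolds. Houédry, Legheraba, Buecher and Courty [10] proved that the resulting balanced and unbalanced costs converge as $\varepsilon\to0$. Their algorithm, SHOT, applies this kernel on $\mathbb S^2$ by spherical harmonic transforms. Truncated spectral kernels are also used on other manifolds [15].

The convergence theorem of [10] concerns the exact heat kernel, while the algorithm keeps only frequencies up to $L$. The authors report negative values, which they associate with $\varepsilon\lesssim L^{-2}$. They leave open how to extend the operating range, suggest filtering, and also ask about other manifolds. Berman [2] had shown that a bandwidth proportional to $1/\varepsilon$ suffices on $\mathbb S^2$. We know of no earlier lower bound or optimal filter.

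**Filters and localization.** The decay of polynomials away from a peak is classically governed by logarithmic integrals [13, 16], and our lower bound on spheres uses that mechanism. Rapidly decaying spherical kernels are constructed in [12], and Wu [19] quantifies the negativity of filters that reproduce low frequencies. Transport asks for more: the logarithm of the kernel must be correct even where the kernel is exponentially small. The Sinkhorn divergence [8, 17] also needs positive definiteness. We obtain both properties from an interpolation technique that Cohn and Kumar [6] developed for energy minimization.

**Contributions.**

- We find the exact threshold for $\varepsilon L$ on spheres. The lower bound covers all band-limited kernels, including signed and non-radial ones. An explicit filter attains it, and plain truncation does not.
- We show that the threshold has the same leading term on every closed manifold as $r\to0$. No symmetry or analyticity is assumed.
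- We give a convolutional Sinkhorn divergence that reaches grid resolution, up to a logarithm, for all inputs. At fixed relative accuracy, its convolutions are needed to only $O(\log L)$ bits.

## 2 Background

Let $M$ be a smooth, compact, connected Riemannian manifold without boundary. It has dimension $q$, distance $d$, diameter $D$ and normalized volume $\sigma$. Constants $C$ depend only on $M$ unless stated otherwise, and $\Lambda=\log(1/\varepsilon)$. The kernel $H_t$ of $e^{t\Delta}$ satisfies [11, §5.3]
$$
\tau^{C}e^{-d^2/\tau}\le H_{\tau/4}\le \tau^{-C}e^{-d^2/\tau},\qquad 0<\tau\le\tfrac12. \tag{1}
$$

**Definition 2.1 (Bandwidth).** Let $E_L$ be the span of the eigenfunctions of $-\Delta$ with eigenvalue at most $L^2$. A continuous real kernel $K$ has *bandwidth* $L$ if $K(\cdot,y)\in E_L$ for every $y$. It is an *admissible filter* if, in addition, $K>0$ and $K$ is the kernel of $h(\sqrt{-\Delta})$ for some $h\ge0$.

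On the unit sphere $\mathbb S^q$, bandwidth and polynomial degree differ by $O(1)$. Computing the transform by quadrature, multiplying by $h$ and synthesizing applies exactly the matrix $K(x_i,x_j)$ to the weighted data. Our filters therefore work on any grid.

**Definition 2.2 (Range).** For $0<r\le D$, let
$$
c_r(\theta)=\theta^2\quad(\theta\le r),\qquad c_r(\theta)=2r\theta-r^2\quad(\theta\ge r).
$$
A pair of probability measures $(P,Q)$ has *range* $r$ if its optimal transport cost for $c_r(d)$ equals $W_2^2(P,Q)$.

Every pair has range $D$. Since $c_r(d(x,y))=\min_z\{d(x,z)^2+2r\,d(z,y)\}$, range $r$ means that some Kantorovich potential is $2r$-Lipschitz on $M$. This holds when one measure has full support and an optimal plan moves no mass farther than $r$.

For $K>0$, the Sinkhorn algorithm computes the following minimum over couplings:
$$
\mathrm{OT}_{K,\varepsilon}(P,Q)=\min_\gamma\int-\varepsilon\log K\,\mathrm d\gamma+\varepsilon\,\mathrm{KL}(\gamma\mid P\otimes Q).
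$$
This is the normalization of the algorithm in [10]. Truncated kernels change sign, so we use a definition that also covers them.

**Definition 2.3 (Consistency).** A *scheme* is a sequence of pairs $(\varepsilon,K)$ with $\varepsilon\to0$, where $K$ has bandwidth $L=L(\varepsilon)$. It is *$r$-consistent* if, for small $\varepsilon$, every finitely supported pair of range $r$ admits vectors $f,g$ such that:

- the matrix $\gamma_{ij}=P_iQ_jK(x_i,y_j)e^{(f_i+g_j)/\varepsilon}$ has marginals $P,Q$ and satisfies $\sum|\gamma_{ij}|\le2$;
- $\langle f,P\rangle+\langle g,Q\rangle=W_2^2(P,Q)+o(1)$, uniformly in the pair.

The bound $2$ only excludes plans whose negative part blows up, and any larger constant would do. For positive kernels, consistency is simply uniform convergence of $\mathrm{OT}_{K,\varepsilon}$ to $W_2^2$ on these pairs.

## 3 Band-Limited Optimal Transport

### 3.1 Theoretical framework

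**The sphere.** Define
$$
\kappa(r)=\frac4\pi\int_0^r\log\frac1{\sin(\theta/2)}\,\mathrm d\theta,\qquad\text{so that}\qquad\kappa(\pi)=4\log2 .
$$

**Theorem 3.1.** *Let $M=\mathbb S^q$ and $0<r\le\pi$.*

*(i) Every $r$-consistent scheme satisfies $\liminf\varepsilon L\ge\kappa(r)$.*

*(ii) Suppose $\varepsilon\le\frac12$ and $\eta:=\sqrt\varepsilon\,\Lambda/r\le1/C$. The filter of Section 3.2 is admissible, has bandwidth at most $(1+C\sqrt\eta)\,\kappa(r)/\varepsilon$, and satisfies*
$$
|\mathrm{OT}_{K,\varepsilon}(P,Q)-W_2^2(P,Q)|\le C\varepsilon\Lambda
$$
*for every pair of range $r$.*

All proofs are in Appendix A. Part (ii) is uniform in $r$. It permits $\varepsilon\asymp L^{-2}\log^4L$ when $r\asymp L^{-1}\log^3L$.

The next result shows that filtering helps. It gains a factor $2\pi/(4\log2)\approx2.27$ for arbitrary data, and an unbounded factor as $r\to0$.

**Proposition 3.2.** *On $\mathbb S^2$, the truncation of $H_{\varepsilon/4}$ to degrees at most $L$ is $r$-consistent only if*
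$$
\liminf\varepsilon L\ge2\sqrt{r(2\pi-r)}.
$$

The threshold also determines the best accuracy available at a given bandwidth.

**Corollary 3.3.** *On $\mathbb S^q$, with the infimum over $\varepsilon>0$ and positive kernels of bandwidth $L$,*
$$
\inf_{\varepsilon,K}\ \sup_{P,Q}\,|\mathrm{OT}_{K,\varepsilon}(P,Q)-W_2^2(P,Q)|=(q\log2+o(1))\,\frac{\log L}{L}.
$$

**General manifolds.** The leading term of $\kappa(r)$ does not depend on the geometry.

**Theorem 3.4.** *For every $M$ and $0<r\le D$, every $r$-consistent scheme satisfies*
$$
\liminf\varepsilon L\ge\max\Big\{\frac rC,\ \frac4\pi r\log\frac Dr-Cr\Big\}.
$$
*There is an $r$-consistent scheme of admissible filters with*
$$
\limsup\varepsilon L\le\frac4\pi r\log\frac Dr+5r .
$$

**Divergences and unbalanced OT.** The Sinkhorn divergence of an admissible filter is nonnegative and convex in each argument. To see this, add a small multiple of a heat kernel, apply [17, Theorem 5], and pass to the limit.

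For positive kernels on spheres, the threshold $4\log2$ also holds with a Kullback–Leibler marginal penalty $\tau$. Two unit Dirac masses have unbalanced cost $(2\tau+\varepsilon)(1-K^{\varepsilon/(2\tau+\varepsilon)})$, so uniform convergence on such pairs forces $-\varepsilon\log K\to d^2$ uniformly. Conversely, that uniform limit is all that the proof of [10, Theorem 3.1] uses.

### 3.2 Algorithm

**The optimal filter.** Start from the kernel
$$
G=\int_1^\infty e^{-(a-1)r^2/\varepsilon}H_{a\varepsilon/4}\,\mathrm da, \tag{2}
$$
whose multiplier at frequency $\lambda$ is $e^{-\varepsilon\lambda^2/4}/(r^2/\varepsilon+\varepsilon\lambda^2/4)$. On $\mathbb S^q$, regard $G$ as a function of $z=\langle x,y\rangle$.

Fix an integer $\nu\ge1$ with $2\nu+1\ge q$. Let $p_j$ be the Gegenbauer polynomial of degree $j$ and index $\nu$, normalized by $p_j(1)=1$. Set $n=\lceil\eta r/\varepsilon\rceil$, and let $\cos s_1>\dots>\cos s_n$ be the zeros of $p_n$. Define
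$$
\rho(s)=\kappa(r)+\frac2\pi\int_0^r\log\frac{|\cos a-\cos s|}{1+\cos s}\,\mathrm da,\qquad
m(s)=\Big\lfloor\frac{(1+2\eta)\rho(s)}{n\varepsilon}\Big\rfloor,
$$
$$
\omega_0(z)=\prod_{k=1}^n(z-\cos s_k)^{m(s_k)}.
$$
The filter $K$ is the Hermite interpolant of $G$ at the zeros of $\omega_0p_N$. Here $N=\lceil C_0\sqrt\eta\,r/\varepsilon\rceil$ for a large constant $C_0(q)$. Using it in SHOT changes only the precomputed multipliers.

**Several temperatures.** The obstruction in Theorem 3.1 comes from using one temperature at all distances. We can avoid it by giving each distance scale its own temperature. Distance-dependent exponential weights also appear in multiplicative-weights algorithms for $W_1$ [1].

Fix $A\ge1$, a set $X\subset M$ of at most $L^A$ points, and a relative accuracy $0<\delta\le1$. Let $B=B(M,A)$ be large. Use the scales $r_k=2^{-k}D$, $k\ge0$, for which $r_k\ge16B\log L/L$. Let $\mathcal W_k$ be the family of closed balls of radius $2r_k$ centered at a maximal $r_k$-separated set. Put
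$$
\varepsilon_k=\max\Big\{\frac{\delta r_k^2}{B\log L},\frac{16r_k}L\Big\},\qquad
K_k(x,y)=L^{-B}H_{\varepsilon_k/4}(x,y)\sum_{U\in\mathcal W_k}1_U(x)1_U(y).
$$
For probability vectors $P,Q$ on $X$, define
$$
T(P,Q)=\max_{f,g}\ \langle f,P\rangle+\langle g,Q\rangle-\sum_k\varepsilon_k\big\langle e^{f/\varepsilon_k},K_ke^{g/\varepsilon_k}\big\rangle, \tag{3}
$$
$$
S(P,Q)=T(P,Q)-\tfrac12T(P,P)-\tfrac12T(Q,Q).
$$
The potentials live on the supports of $P$ and $Q$, and their exponentials are extended by zero.

A Sinkhorn half-step maximizes (3) in $f$. It computes the vectors $K_ke^{g/\varepsilon_k}$ and solves one monotone scalar equation at each point:
$$
\sum_ke^{f(x)/\varepsilon_k}\,(K_ke^{g/\varepsilon_k})(x)=P(x). \tag{4}
$$

**Theorem 3.5.** *The following hold for large $L$, with $C=C(M,A)$.*

*(i) $S(P,Q)\ge0$, with equality exactly when $P=Q$, and*
$$
W_2-C\frac{\log L}L\le\sqrt S\le(1+C\delta)W_2+C\frac{\log L}L .
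$$

*(ii) The products in (4) can be computed with entrywise relative error $L^{-A}$ from $O(\log L)$ heat convolutions truncated at bandwidth $L$. Their inputs lie in $[0,1]^X$, and their outputs are needed only to absolute accuracy $L^{-C/\delta}$.*

*(iii) If a single positive kernel of bandwidth $L$ satisfies $|\mathrm{OT}_{K,\varepsilon}-W_2^2|\le\frac12W_2^2+\zeta^2$ for all pairs on $M$, then $\zeta\ge C^{-1}\sqrt{\log L/L}$.*

On the spherical grids of [10], an iteration takes $O(|X|^{3/2}\log|X|)$ operations, counting each scalar solve as one.

## 4 Discussion and Future Work

Theorems 3.1 and 3.4 concern exact arithmetic. A single filter spans a range of about $e^{c_r(D)/\varepsilon}$, so it requires correspondingly high precision. Theorem 3.5 removes this requirement at fixed relative accuracy. We bound the work per iteration but not the number of iterations, and we report no experiments.

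The lower bounds allow atoms anywhere on $M$. They do not exclude exploiting aliasing on one special grid, as the discrete Fourier transform does on a torus. The $O(r)$ term in Theorem 3.4 remains undetermined outside spheres.

## A Proofs

### A.1 Preliminaries

**Lemma A.1.** *For an $r$-consistent scheme and a fixed $y\in M$, the functions $u=K(\cdot,y)\in E_L$ satisfy*
$$
\varepsilon\log|u|\le-c_r(d(\cdot,y))+o(1)\ \text{ uniformly},\qquad\varepsilon\log|u(y)|\to0. \tag{5}
$$

*Proof.* Put $\widehat C=-\varepsilon\log|K|$. Pairs of Dirac masses give $\widehat C=d^2+o(1)$ uniformly on $\{d\le r\}$.

Now let $\theta=d(x,y)>r$. Fix an integer $n\ge D/r$, and put $h=\theta/n$ and $m=\lfloor r/h\rfloor$. Place $z_0=x,\dots,z_n=y$ at spacing $h$ on a minimizing geodesic. Let $P$ be uniform on $z_0,\dots,z_{n-m}$ and $Q$ uniform on $z_m,\dots,z_n$. By Jensen's inequality, the shift is optimal for both $c_r(d)$ and $d^2$. The pair therefore has range $r$, and $W_2^2=m^2h^2$.

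The bound $|\gamma_{ij}|\le2$ gives $f_i+g_j\le\widehat C(z_i,z_j)+\varepsilon\log(2n^2)$. Sum this over the matching $0\mapsto n$ and $i\mapsto i+m-1$ for $1\le i\le n-m$. We obtain
$$
(n-m+1)m^2h^2\le\widehat C(x,y)+(n-m)(m-1)^2h^2+o(1).
$$
Thus, uniformly in $x$,
$$
\widehat C(x,y)\ge(mh)^2+(\theta-mh)(2mh-h)-o(1)\ge c_r(\theta)-C/n-o(1).
$$
Since $n$ is arbitrary, (5) follows. ∎

**Lemma A.2.** *Let $c$ be a $C$-Lipschitz cost with $c_r(d)\le c\le d^2$. If $K>0$ and $|\log K+c/\varepsilon|\le C\Lambda$, then $\mathrm{OT}_{K,\varepsilon}=W_2^2+O(\varepsilon\Lambda)$ on pairs of range $r$.*

*Proof.* The optimal cost for $c$ is $W_2^2$, which gives the lower bound. For the upper bound, partition $M$ into $O(\varepsilon^{-q})$ cells of diameter at most $\varepsilon$. Take the block approximation [3] of an optimal plan: on each product of cells, replace the plan by the multiple of $P\otimes Q$ with the same mass. The marginals are unchanged and the cost changes by $O(\varepsilon)$. The relative entropy is at most the logarithm of the number of cells. ∎

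### A.2 Proof of Theorem 3.1

**Lower bound.** Restrict the function $u$ in (5) to a great circle through $y$. It becomes a trigonometric polynomial of degree at most $L$. For $s\ne0$, the Poisson–Jensen inequality gives
$$
\varepsilon\log|u(x+is)|\le\varepsilon L|s|-\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\sinh|s|\;c_r(|\theta|)}{\cosh s-\cos(x-\theta)}\,\mathrm d\theta+o(1).
$$
Average over the circle $|x+is|=a$. By subharmonicity, the average of the left side is at least $\varepsilon\log|u(0)|=o(1)$. Let $\varepsilon\to0$, divide by $2a/\pi$, and let $a\to0$. Fatou's lemma and two integrations by parts give
$$
\liminf\varepsilon L\ge\frac1\pi\int_0^\pi\frac{c_r(\theta)}{1-\cos\theta}\,\mathrm d\theta
=-\frac2\pi\int_0^\pi c_r''(\theta)\log\sin\frac\theta2\,\mathrm d\theta=\kappa(r).
$$

**Upper bound.** The hypothesis makes $\varepsilon$ small and $r\ge\sqrt\varepsilon$. Hence $r/C\le\kappa(r)\le Cr\Lambda$. Write $E=\eta r^2/\varepsilon=\Lambda^2/\eta$.

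**Lemma A.3.** *The multiplicities $m(s_k)$ are nonnegative and nondecreasing in $k$. Moreover,*
$$
\deg\omega_0\le(1+C\eta)\frac{\kappa(r)}\varepsilon,\qquad
\frac{|\omega_0(\cos\theta)|}{\omega_0(1)}\le e^{-c_r(\theta)/\varepsilon+CE}\quad(0\le\theta\le\pi).
$$

*Proof. Step 1: The density.* We have $\rho(0)=0$ and
$$
\rho'(s)=\frac2\pi\log\Big|\frac{\sin\frac{s+r}2}{\sin\frac{s-r}2}\Big|+\frac{2r}\pi\tan\frac s2\ge0,
$$
because $\sin^2\frac{s+r}2-\sin^2\frac{s-r}2=\sin s\sin r\ge0$. This proves the first claim. Also $\rho(s)\le\kappa(r)+\frac{2r}\pi\log\frac2{1+\cos s}$.

Consider the function
$$
\varphi_\theta(s)=\log\frac{|\cos\theta-\cos s|}{1-\cos s}=2\sum_{j\ge1}\frac{1-\cos j\theta}j\cos js .
$$
The nonconstant cosine coefficients of $c_r$ on $[0,\pi]$ are
$$
\hat c_j=\frac4\pi\Big(\frac{(-1)^jr}{j^2}-\frac{\sin jr}{j^3}\Big).
$$
Since $\rho=\kappa(r)+\frac2\pi\int_0^r(\varphi_a-\varphi_\pi)\,\mathrm da$, we get $\rho(s)=\kappa(r)+\sum_jj\hat c_j\cos js$ in $L^2$. Parseval's identity gives
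$$
\frac1\pi\int_0^\pi\rho=\kappa(r),\qquad\frac1\pi\int_0^\pi\rho\,\varphi_\theta=-c_r(\theta). \tag{6}
$$

The formula $\varphi_\theta(s)=\log|1-\sin^2\frac\theta2/\sin^2\frac s2|$ shows that $\varphi_\theta$ is monotone on each side of $\theta$. It is nonpositive for $s>\theta$ and at most $2\log(\theta/s)$ for $s<\theta$. Its mean is zero, so $\int_0^\pi|\varphi_\theta|\le4\theta$.

*Step 2: Discretization.* The polynomial $p_n$ is proportional to the $\nu$-th derivative of the Chebyshev polynomial of degree $n+\nu$. By Rolle's theorem,
$$
\frac{(k-\frac12)\pi}{n+\nu}<s_k<\frac{(k+\nu-\frac12)\pi}{n+\nu}.
$$
Koksma's inequality therefore gives $|\sum_k\phi(s_k)-\frac n\pi\int_0^\pi\phi|\le C\operatorname{Var}\phi$ for every $\phi$ of bounded variation. All nodes lie in $[\varepsilon^4,\pi-\varepsilon^4]$.

Let $J=m(\pi-\varepsilon^4)\le C\Lambda/\eta$ and $\tilde m=\min(m,J)$. Taking $\phi=\tilde m$ gives $\deg\omega_0\le(1+2\eta)\kappa(r)/\varepsilon+CJ$. The degree bound follows, since $J\le CE\le C\eta\kappa(r)/\varepsilon$.

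We have $|\cos\theta-\cos s|\ge2|\theta-s|^2/\pi^2$. So $|\varphi_\theta|\le C\Lambda$ outside the $\varepsilon^4$-neighborhoods of $0$ and $\theta$, and $\varphi_\theta\le C\Lambda$ at every node. Let $\tilde\varphi$ be $\varphi_\theta$ clipped to $[-C\Lambda,C\Lambda]$. Then $\varphi_\theta\le\tilde\varphi$ at the nodes, and $\operatorname{Var}(\tilde m\tilde\varphi)\le CJ\Lambda\le CE$.

The functions $\tilde m\tilde\varphi$ and $m\varphi_\theta$ differ on a set of measure at most $4\varepsilon^4$. Both $\rho$ and $\varphi_\theta$ are uniformly bounded in $L^4$. Hölder's inequality gives $n\int|\tilde m\tilde\varphi-m\varphi_\theta|\le C\varepsilon$. By (6),
$$
\log\frac{|\omega_0(\cos\theta)|}{\omega_0(1)}\le\frac n\pi\int_0^\pi m\varphi_\theta+CE
\le-\frac{1+2\eta}\varepsilon c_r(\theta)+\frac{4n\theta}\pi+CE.
$$
Finally, $n\le2\eta r/\varepsilon$ and $2r\theta\le c_r(\theta)+r^2$. Hence $4n\theta/\pi\le2\eta c_r(\theta)/\varepsilon+2E$. ∎

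**Lemma A.4.** *Let $G$ be an entire function that is nonnegative on $[-1,\infty)$, together with all its derivatives. Suppose $G(\cosh v)\le\varepsilon^{-C}e^{2v^2/\varepsilon}$ for $v\ge0$. If $C_0$ is large, the Hermite interpolant $K$ of $G$ at the zeros of $\omega=\omega_0p_N$ is positive definite on $\mathbb S^q$, and*
$$
|K-G|(\cos\theta)\le e^{-\Lambda^2}e^{-c_r(\theta)/\varepsilon}. \tag{7}
$$

*Proof.* We use [6, Theorem 3.1]: if $z_1<\dots<z_n$ are the zeros of an orthogonal polynomial, then each product $\prod_{i\le k}(z-z_i)$ is a nonnegative combination of the monic polynomials of the same family. For Gegenbauer polynomials, these products are positive definite on $\mathbb S^{2\nu+1}$, hence on $\mathbb S^q$.

By monotonicity of $m$, each layer $\{\cos s_k:m(s_k)\ge j\}$ consists of the smallest zeros of $p_n$. List the interpolation nodes layer by layer, each layer in increasing order. End with the zeros of $p_N$ in increasing order. Every Newton basis polynomial is then a product of polynomials of the kind above, so it is positive definite by Schur's theorem. Its coefficient is a divided difference of $G$, which is nonnegative. Thus $K$ is positive definite, and $K\ge0$ on $[1,\infty)$.

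Write $G-K=\omega R$. Up to a positive factor, $R(z)$ is the divided difference of $G$ at the nodes and $z$. It is therefore nonnegative and nondecreasing on $[-1,\infty)$. For $|z|\le1<z_*=\cosh v$,
$$
0\le R(z)\le R(z_*)\le\frac{G(z_*)}{\omega_0(1)\,p_N(z_*)}.
$$
The cosine coefficients of $p_N(\cos\theta)$ are nonnegative, and the top one is at least $N^{-C}$. So $|p_N|\le1$ on $[-1,1]$ and $p_N(z_*)\ge N^{-C}e^{Nv}$. Take $v=\varepsilon N/4$. By Lemma A.3,
$$
|K-G|(\cos\theta)\le(N/\varepsilon)^Ce^{CE-\varepsilon N^2/8}\,e^{-c_r(\theta)/\varepsilon}.
$$
Since $\varepsilon N^2\ge C_0^2E$ and $E\ge\Lambda^2$, this proves (7). ∎

We check that the kernel (2) satisfies these hypotheses. Differentiating the harmonic expansion gives the classical identity
$$
\partial_zH_t^{\mathbb S^q}=2\pi e^{-qt}H_t^{\mathbb S^{q+2}}.
$$
All Taylor coefficients at $-1$ of the entire function $H_t$ are thus positive, and the same holds for $G$. Both $H_{\varepsilon/4}$ and $G$ are bounded at $\cosh v$ by
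$$
C\sum_\ell(1+\ell)^{q-1}e^{-\varepsilon\ell^2/4+\ell v}\le\varepsilon^{-C}e^{2v^2/\varepsilon}.
$$

Next, $c_r(\theta)=\min_{a\ge1}\{\theta^2/a+(a-1)r^2\}$, with minimizer $a_*=\max(1,\theta/r)$. It follows that
$$
\varepsilon^Ce^{-c_r(d)/\varepsilon}\le G\le\varepsilon^{-C}e^{-c_r(d)/\varepsilon}. \tag{8}
$$
For the lower bound, use (1) on $[a_*,a_*+\varepsilon]$. For the upper bound, use (1) on $[1,1+2D/r]$ and $H_{a\varepsilon/4}\le\varepsilon^{-C}$ beyond.

By (7) and (8), $G/2\le K\le2G$. So $K$ is admissible and Lemma A.2 applies. Its bandwidth is at most $\deg\omega_0+N+q\le(1+C\sqrt\eta)\kappa(r)/\varepsilon$. ∎

### A.3 Proof of Proposition 3.2

Suppose the bound fails. By Theorem 3.1, along a subsequence $\varepsilon L\to\kappa_0$ with $0<\kappa_0<2\sqrt{c_r(\pi)}\le2\pi$. At antipodal points, the discarded part of the heat kernel is
$$
\sum_{\ell>L}(-1)^\ell\,\frac{2\ell+1}{4\pi}\,e^{-\varepsilon\ell(\ell+1)/4}.
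$$
The moduli of consecutive terms have ratio at most $e^{-\kappa_0/2}+o(1)<1$. The sum therefore has modulus $e^{-(\kappa_0^2/4+o(1))/\varepsilon}$. This dominates the full heat kernel, which is $e^{-(\pi^2+o(1))/\varepsilon}$ there. Lemma A.1 forces $\kappa_0^2/4\ge c_r(\pi)$, a contradiction. ∎

### A.4 Proof of Corollary 3.3

*Lower bound.* The function
$$
\Gamma(\varepsilon)=-\varepsilon\log\iint e^{-d^2/\varepsilon}\,\mathrm d\sigma\,\mathrm d\sigma
$$
is the minimum of $\int d^2\mathrm d\gamma+\varepsilon\mathrm{KL}(\gamma\mid\sigma\otimes\sigma)$ over all probability measures $\gamma$. It is positive and nondecreasing, and $\Gamma(\varepsilon)\sim\frac q2\varepsilon\Lambda$ as $\varepsilon\to0$.

Suppose the worst-case error is $\zeta\to0$. Dirac masses give $-\varepsilon\log K\ge d^2-\zeta$. The pair $(\sigma,\sigma)$ then gives $2\zeta\ge\Gamma(\varepsilon)$. Hence $\varepsilon\to0$, and Theorem 3.1 gives $\varepsilon\ge(4\log2-o(1))/L$. This proves the lower bound.

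*Upper bound.* Apply Lemma A.4 with $r=\pi$ to the circle heat kernel
$$
G(\cos\theta)=(\pi\varepsilon)^{-1/2}\sum_{j\in\mathbb Z}e^{-(\theta+2\pi j)^2/\varepsilon}.
$$
After rescaling, we obtain an admissible filter on $\mathbb S^q$ with $-\varepsilon\log K=d^2+O(\varepsilon)$, where $\varepsilon=(4\log2+o(1))/L$. We claim that, uniformly in $P,Q$ (compare [4]),
$$
-C\varepsilon\le\mathrm{OT}_{K,\varepsilon}-W_2^2\le\tfrac q2\varepsilon\Lambda+C\varepsilon. \tag{9}
$$

The left inequality is immediate. For the right one, take a $\sqrt\varepsilon$-net $(z_k)$ of size $O(\varepsilon^{-q/2})$. Split an optimal plan as $\sum w_k\gamma_k$ according to the net point nearest to a midpoint of $x$ and $y$. Nonnegative curvature gives, $\gamma_k$-almost everywhere,
$$
2d(x,z_k)^2+2d(z_k,y)^2\le d(x,y)^2+4\varepsilon.
$$
The left side dominates $d(x,y)^2$ everywhere, and its integral depends only on the marginals. Replacing each $\gamma_k$ by the product of its marginals thus costs at most $4\varepsilon$. The new plan has relative entropy at most $-\sum w_k\log w_k\le\frac q2\Lambda+C$. This proves (9).

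Multiplying $K$ by $\varepsilon^{-q/4}$ centers the interval in (9). The error becomes at most $\frac q4\varepsilon\Lambda+C\varepsilon$, as required. ∎

### A.5 Proof of Theorem 3.4

**Lower bound.** Take $u$ as in (5), and pass to a subsequence with $\varepsilon L\to\kappa_0<\infty$. The spectral inequality [14] states that, for a nonempty open set $\Omega$,
$$
\|u\|_\infty\le C_\Omega e^{C_\Omega L}\sup_\Omega|u|,\qquad u\in E_L. \tag{10}
$$
Take $\Omega=\{d(\cdot,y)>D/4\}$. Since $c_r(D/4)\ge rD/16$, we get $\kappa_0\ge r/C$.

For the sharp bound, consider the harmonic extension $U_\varepsilon(\cdot,s)=\cosh(s\sqrt{-\Delta})u$ on $M\times\mathbb R$. Put
$$
V(X)=\limsup_{\varepsilon\to0,\ X'\to X}\varepsilon\log|U_\varepsilon(X')|.
$$
This function is upper semicontinuous and even in $s$. Interior elliptic estimates on balls of radius $\varepsilon$ bound $U_\varepsilon$ and $\nabla U_\varepsilon$ by local $L^2$ norms, losing only powers of $\varepsilon$. Write $t=d(x,y)$.

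*Step 1: A first estimate.* We show that, for $B\ge32D$ and $|s|<\frac14$,
$$
V(x,s)\le(\kappa_0+Br)|s|+r^2-2rt+r/B. \tag{11}
$$
Let $\beta=Br/\varepsilon$, let $\mathcal N$ be the centered Gaussian density of variance $2\beta$, and set
$$
F(\lambda)=e^{-\beta s^2}\int_{|\xi|\le L+\beta}\cosh(s\xi)\,\mathcal N(\lambda-\xi)\,\mathrm d\xi .
$$
Integrating over the whole line would give $\cosh(s\lambda)$. The Gaussian tail bound and the convolution theorem yield
$$
\sup_{|\lambda|\le L}|F(\lambda)-\cosh s\lambda|\le2e^{L|s|-\beta/16},\qquad
|\widehat F(\tau)|\le2(L+\beta)e^{(L+\beta)|s|-\beta\tau^2}.
$$
Finite propagation speed and (5) give
$$
\|\cos(\tau\sqrt{-\Delta})u\|_{L^2(\{d(\cdot,x)<\varepsilon\})}\le e^{(r^2-2rt+2r|\tau|+o(1))/\varepsilon}.
$$
Integrate against $\widehat F$ and use $2r|\tau|-Br\tau^2\le r/B$. This bounds $F(\sqrt{-\Delta})u$ locally with the exponent in (11). The difference $U_\varepsilon(\cdot,s)-F(\sqrt{-\Delta})u$ has exponent at most $\kappa_0|s|-Br/16$, which is smaller. This proves (11).

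*Step 2: A maximum principle.* Call a smooth function $\psi$ *strictly 2-convex* if the sum of any two eigenvalues of its Hessian is positive. We claim that $V+\psi$ then has no finite local maximum.

Suppose it has one at $X_0$. Subtracting a small multiple of $|X-X_0|^2$ in a chart makes the maximum strict.

First assume $\nabla\psi(X_0)\ne0$. Near $X_0$ we have
$$
\nabla^2\psi(\xi,\xi)+\nabla^2\psi(\nabla\psi,\nabla\psi)>0\qquad\text{whenever }\xi\perp\nabla\psi,\ |\xi|=|\nabla\psi|.
$$
Under this condition, Hörmander's Carleman estimate [9, §8.3] states that
$$
\|e^{\psi/\varepsilon}v\|_2\le C_\psi\,\varepsilon^{3/2}\|e^{\psi/\varepsilon}(\Delta+\partial_s^2)v\|_2
$$
for small $\varepsilon$ and smooth $v$ supported near $X_0$. Take $v=\chi U_\varepsilon$, where the cutoff $\chi$ equals $1$ near $X_0$. Along a subsequence, the left side is at least $\exp(((V+\psi)(X_0)-o(1))/\varepsilon)$. The right side involves only the support of $\nabla\chi$, where the maximum of $V+\psi$ is strictly smaller. This is a contradiction.

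If $\nabla\psi(X_0)=0$, we use a translation argument familiar from viscosity solutions. Put $X_0=0$ in the chart. The quadratic perturbation can be chosen to make this critical point nondegenerate, hence isolated. For small $Z$, the function $V+\psi(\cdot-Z)$ attains its maximum over a fixed small ball at an interior point. By the first case, that point is $Z$. Hence $V(Z')-V(Z)\le C_\psi|Z'-Z|^2$ for all small $Z,Z'$, so $V$ is constant near $0$. Then $\psi$ has a local maximum, which contradicts strict 2-convexity.

*Step 3: A barrier.* For $s\ge0$, write $t=R\sin\alpha$ and $s=R\cos\alpha$ with $0\le\alpha\le\pi/2$. Define
$$
\Psi=s\log(1/R)+t\alpha+s^2-R^2/10 .
$$
For small $R$, this function is continuous, and it is smooth where $s>0$.

Omit the last term for the moment. The Hessian is block diagonal, and its block on the span of $\nabla t$ and $\partial_s$ is
$$
\frac1R\begin{pmatrix}\cos\alpha&-\sin\alpha\\-\sin\alpha&2R-\cos\alpha\end{pmatrix}.
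$$
This block has trace $2$ and least eigenvalue at least $1-\sqrt{R^{-2}+1}\ge1-1/R-R/2$. On the orthogonal complement, the Hessian is
$$
\alpha\nabla^2t\ge\alpha(1/t-Ct)\ge1/R-CR.
$$
Fix a small $R_0=R_0(M)<\frac14$. For $R\le R_0$, any two eigenvalues have sum at least $0.9$, also at $t=0$ by continuity. The term $-R^2/10$ lowers such sums by at most $0.5$. Thus $\Psi$ is strictly 2-convex.

Choose $B\ge\max(32D,10/R_0^2)$, and set
$$
C_1=B+\tfrac4\pi\big(1+\log(1/R_0)\big),\qquad\psi=\tfrac{4r}\pi\Psi-(\kappa_0+C_1r)s .
$$
On $\{R=R_0\}$, (11) and $\alpha\le\pi/2$ give $V+\psi\le r^2$. On $\{s=0\}$, the same bound follows by letting the parameter in (11) tend to infinity. By Step 2, $V+\psi\le r^2$ throughout the half-ball.

*Step 4: Conclusion.* Let $2r<R_0$, and suppose $\kappa_0\le\frac{4r}\pi\log\frac1{2r}-(C_1+1)r$. Note that $s+t\alpha\ge R(\cos^2\alpha+\sin^2\alpha)=R$. On $\{R=2r\}$ we therefore have
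$$
V\le r^2-r(s+t\alpha)+r^3\le-r^2+r^3<0.
$$
By evenness, this holds on the whole sphere of radius $2r$ about $(y,0)$. The ordinary maximum principle for $U_\varepsilon$ now contradicts $\varepsilon\log|u(y)|\to0$. This proves the bound for small $r$, and enlarging $C$ covers the other values.

**Upper bound.** We transfer the circle filter to $M$ by the wave equation, as in [5]. By scaling, assume $D=1$. Constants may now depend on $r$. Put
$$
b=r/4,\qquad\varepsilon'=\frac\varepsilon{1-b},\qquad c(\theta)=(1-b)c_r(\theta)+b\theta^2,\qquad w(s)=e^{-bs^2/\varepsilon}.
$$
Then $c_r(\theta)\le c(\theta)\le\theta^2$ and $c(1)\le2.25r$.

Let $k(s)=\sum_j\hat k_je^{ijs}$ be the filter on $\mathbb S^1$ with parameters $(\varepsilon',r)$. Its coefficients are nonnegative and have sum at most $\varepsilon^{-C}$. Define
$$
h(\lambda)=\int_{\mathbb R}k(s)w(s)\cos(s\lambda)\,\mathrm ds=\sqrt{\pi\varepsilon/b}\,\sum_j\hat k_je^{-\varepsilon(\lambda-j)^2/r}>0.
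$$
Let $L=\deg k+2r/\varepsilon$, and let $K$ be the kernel of $(h1_{[0,L]})(\sqrt{-\Delta})\,e^{2\varepsilon^4\Delta}$. Since $\sin(\theta/2)\ge\theta/\pi$,
$$
\limsup\varepsilon L\le\kappa(r)+2r\le\tfrac4\pi r\log(1/r)+5r.
$$
By Lemma A.2, it remains to prove $\varepsilon^Ce^{-c(d)/\varepsilon}\le K\le\varepsilon^{-C}e^{-c(d)/\varepsilon}$.

Let $Y_s$ be the kernel of $\cos(s\sqrt{-\Delta})e^{2\varepsilon^4\Delta}$, that is,
$$
Y_s(x,y)=\big\langle\cos(s\sqrt{-\Delta})H_{\varepsilon^4}(x,\cdot),\,H_{\varepsilon^4}(y,\cdot)\big\rangle.
$$
We always have $|Y_s|\le\varepsilon^{-C}$. Cut both heat kernels at distance $\varepsilon$ from their centers. Finite propagation speed and (1) give
$$
|Y_s(x,y)|\le\varepsilon^{-C}e^{-1/(4\varepsilon^2)}\qquad\text{for }|s|<d(x,y)-2\varepsilon. \tag{12}
$$
Beyond $L$ we have $h\le\varepsilon^{-C}e^{-4r/\varepsilon}$. Hence
$$
K=\int kwY_s\,\mathrm ds+O(\varepsilon^{-C}e^{-4r/\varepsilon}).
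$$

Let $g(s)$ be the kernel (2) on the real line. A product of centered Gaussians is a centered Gaussian. With $1/\tau_a=1/(a\varepsilon')+b/\varepsilon$, we therefore have
$$
\widetilde G:=\int gwY_s\,\mathrm ds=\int_1^\infty e^{-(a-1)r^2/\varepsilon'}\sqrt{\frac{\tau_a}{a\varepsilon'}}\;H_{\tau_a/4+2\varepsilon^4}\,\mathrm da .
$$
Since $\varepsilon\le\tau_a\le\varepsilon/b$, the proof of (8) gives the desired two-sided bound for $\widetilde G$.

Finally we compare $k$ with $g$. The periodization of $g$ is the kernel (2) on the circle, and $g(s)\le\varepsilon^{-C}(1+|s|)e^{-c_r(|s|)/\varepsilon'}$. We have $(1-b)c_r(\pi)>3r$, so (7) gives
$$
|k-g|\,w\le O(\varepsilon^\infty)\,e^{-c(|s|)/\varepsilon}+\varepsilon^{-C}e^{-3r/\varepsilon}\qquad(|s|\le\pi).
$$
Here $O(\varepsilon^\infty)$ means smaller than every power of $\varepsilon$. The integral of $|k-g|w$ over $|s|>\pi$ is at most $\varepsilon^{-C}e^{-b\pi^2/\varepsilon}$, and $b\pi^2>2.4r>c(1)$. Together with (12), these estimates give
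$$
|K-\widetilde G|\le O(\varepsilon^\infty)\,e^{-c(d)/\varepsilon}.
$$
Thus $K$ is positive and satisfies the required bounds. ∎

### A.6 Proof of Theorem 3.5

There are $O(\log L)$ scales, and $L^{-2}\le\varepsilon_k\le\frac12$. By (1), $H_{\varepsilon_k/4}$ is within a factor $L^{C'}$ of $e^{-d^2/\varepsilon_k}$. Here and below, $C'$ does not depend on $B$.

The balls in $\mathcal W_k$ have bounded overlap, and any two points at distance at most $r_k$ share a ball. For large $B$,
$$
K_k\le L^{-2A-3}e^{-d^2/\varepsilon_k}\ \text{ everywhere},\qquad K_k\ge L^{-2B}e^{-d^2/\varepsilon_k}\ \text{ on }\{d\le r_k\}. \tag{13}
$$

*(i)* The maximum in (3) is attained, because $K_0>0$ makes its superlevel sets compact modulo $(f,g)\mapsto(f+a,g-a)$. Inserting Kantorovich potentials and using (13) gives $T\ge W_2^2-L^{-2}$.

For the reverse bound, put $h=\log L/L$ and let $\gamma$ be an optimal plan. Assign each pair $(x,y)$ to the largest $k$ with $d(x,y)\le r_k$. Then $r_k\le2d+Ch$. Young's inequality and (13) give, for every real $a$,
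$$
\gamma_{xy}a-\varepsilon_kK_k(x,y)e^{a/\varepsilon_k}\le\varepsilon_k\gamma_{xy}\log\frac{\gamma_{xy}}{K_k(x,y)}\le\gamma_{xy}\big(d^2+2B\varepsilon_k\log L\big).
$$
Moreover, $\varepsilon_k\log L\le C(\delta d^2+hd+h^2)$. Sum with $a=f(x)+g(y)$ and discard the remaining negative terms of (3). We obtain
$$
T\le W_2^2+C(\delta W_2^2+hW_2+h^2).
$$
In particular $|T(P,P)|\le Ch^2$. The bounds on $\sqrt S$ follow once $S\ge0$ is known.

For positivity we adapt the argument of [8]. By concavity and symmetry, $T(P,P)$ has a maximizer $(f_P,f_P)$. Insert $(f_P,f_Q)$ in (3). With $w_k=e^{f_P/\varepsilon_k}-e^{f_Q/\varepsilon_k}$, this gives
$$
S(P,Q)\ge\frac12\sum_k\varepsilon_k\langle w_k,K_kw_k\rangle\ge0,
$$
since each $K_k$ is a sum of positive semidefinite kernels. The kernel $K_0$ is a multiple of a heat kernel, so it is strictly positive definite. Hence $S=0$ forces equal supports and $f_P=f_Q$. Equation (4) then gives $P=Q$.

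*(ii)* Put $b_k=r_k^2/\varepsilon_k$. The definitions give
$$
B\log L\le b_k\le\delta^{-1}B\log L,\qquad\varepsilon_kL^2/8\ge32b_k.
$$
By volume doubling, $\mathcal W_k$ can be colored with $O(1)$ colors so that balls of the same color are at least $6r_k$ apart. Given $v\ge0$ and a color, form
$$
\tilde v=\sum_U\frac{v1_U}{\|v1_U\|_1},
$$
where the sum runs over the balls of that color on which $v$ does not vanish identically. Apply the truncated heat kernel to $\tilde v$. At a point of one such ball $U$:

- the exact contribution of $U$ is at least $L^{-C'}e^{-16b_k}$;
- the other balls contribute at most $L^{C'}e^{-36b_k}$;
- truncation contributes at most $|X|\,e^{-\varepsilon_kL^2/8}\sup H_{\varepsilon_k/8}\le L^{C'}e^{-32b_k}$.

Allow a further absolute error $e^{-32b_k}\ge L^{-32B/\delta}$. The output still equals the contribution of $U$ up to relative error $L^{C'}e^{-16b_k}$, which is at most $L^{-A}$ for large $B$. Multiply by $L^{-B}\|v1_U\|_1$ and sum over the balls. All terms are nonnegative, so $K_kv$ is obtained with the same relative error.

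*(iii)* We may assume $\zeta^2\le D^2/128$. Dirac masses give
$$
-\varepsilon\log K\ge d^2/2-\zeta^2,\qquad-\varepsilon\log K(y,y)\le\zeta^2.
$$
Applying (10) to $K(\cdot,y)$ with $\Omega=\{d(\cdot,y)>D/4\}$ yields $\varepsilon\ge1/(CL)$. With $\Gamma$ as in Section A.4, the pair $(\sigma,\sigma)$ then gives
$$
2\zeta^2\ge\tfrac12\Gamma(2\varepsilon)\ge\frac{\log L}{CL}.\qquad∎
$$
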